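\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IL}{\mathbb{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bfz}{\mathbf{0}}
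\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\sq}{\hfill\rule{1.8mm}{1.8mm}}

\title{A short proof of Loewner interpolation\\ for linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gosea, Petreczky and Antoulas showed that the Loewner model of a linear switched system reproduces the transfer function samples from which it is built, provided that the interpolation tuples are nested and that the original and reduced pencils are invertible at the interpolation points. A short proof is given here for any number of modes. Each projected resolvent is written as the original resolvent plus a correction, and the reduced transfer function is multiplied out. In every term containing a correction, the first correction is annihilated from the left or the last one is annihilated from the right. This gives the left, right and mixed interpolation conditions in one step, and replaces the two recursions used in earlier proofs.
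\end{abstract}

\section{Introduction}

In model order reduction (MOR), a large dynamical system is replaced by a small one with a similar response. \textit{Interpolatory} methods ask the two transfer functions to agree at chosen frequencies. This can be achieved by projecting the system matrices \cite{grimme} or, in the Loewner framework \cite{ma07}, by assembling the small model from frequency samples.

A linear switched system (LSS) moves among finitely many linear subsystems, called modes. Such systems have been reduced by balancing (see \cite{mtc12}, \cite{gpaf}) and by matching Markov parameters indexed by sets of words (see \cite{bpwl16}). Following the treatment of bilinear systems in \cite{agi16}, Gosea, Petreczky and Antoulas \cite{gpa} developed a Loewner framework for LSS with one input and one output.

Their main result concerns nested families of left and right interpolation tuples, and assumes that the original and Loewner pencils are invertible at the interpolation points. It says that the Loewner model matches the original system at the left tuples, at the right tuples and at their concatenations. Moreover, if the two systems have the same order in each mode, they are equivalent. The result appears in \cite[Lemmas 4.1 and 4.4]{gpa} for two modes and in \cite[Lemma 5.1]{gpa} in general. (Statement numbers refer to the arXiv version, where the proof is written out for two modes and one nested family on each side.)

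The proofs known to us have three stages. A recursion along the right tuple identifies the intermediate vectors of the reduced system, a dual recursion does the same along the left tuple, and the two are then combined. In \cite{gpa} the recursions rest on eight identities for unit vectors; the treatment of parameter-varying systems in \cite{lpv} also uses unit vectors. For bilinear systems, Benner, Gugercin and Werner \cite[Theorems 1--3]{bgw} carry out the three stages with oblique projectors. These arguments are elementary and can be written compactly for general LSS, but the three stages remain.

In this paper the three stages are replaced by one use of the distributive law. No intermediate vector of the reduced system is computed, and the one-sided conditions need not be proved first. The only ingredient is an error formula for a single resolvent, which is known from the linear theory; see Beattie, Gugercin and Wyatt \cite[Section 3.1]{bgwy}. Our contribution is to insert it at all positions at once and to look only at the first and last correction in each term. We have not found this argument in the literature.

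Section 2 fixes the notation, and Section 3 proves the formula for one resolvent. Section 4 illustrates the idea for two modes. Section 5 treats the general case; the whole argument consists of Lemmas \ref{lem:one} and \ref{lem:int} and the substitution made in Theorem \ref{thm:main}. Section 6 has three examples, the last of which shows that a side remark in \cite{gpa} on redundant data needs an extra hypothesis. Section 7 concludes.

\section{Linear switched systems}

\begin{definition}
Let $Q=\{1,\ldots,D\}$ be the set of modes. An LSS $\Si$ consists of the subsystems
\[
\bE_q\dot{\bx}(t)=\bA_q\bx(t)+\bB_qu(t),\qquad y(t)=\bC_q\bx(t),\qquad q\in Q,
\]
where $n_q\geqslant1$, $\bE_q,\bA_q\in\IC^{n_q\times n_q}$ and $\bB_q,\bC_q^T\in\IC^{n_q}$, together with coupling matrices $\bK_{p,q}\in\IC^{n_q\times n_p}$. At a switch from mode $p$ to mode $q$, the state obeys $\bE_q\bx(t^+)=\bK_{p,q}\bx(t)$. The initial state is zero.
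\end{definition}

The matrices $\bE_q$ may be singular. Write $\bPhi_q(s)=(s\bE_q-\bA_q)^{-1}$ whenever the inverse exists.

A \textit{letter} is a pair $(q,s)\in Q\times\IC$, and a \textit{word} is a finite sequence of letters. Concatenation is written as juxtaposition, $|z|$ is the length of $z$, and $\varepsilon$ is the empty word. To a nonempty word $z=(q_1,s_1)\cdots(q_m,s_m)$ attach the row and the column
\begin{align*}
\bo(z)&=\bC_{q_1}\bPhi_{q_1}(s_1)\bK_{q_2,q_1}\bPhi_{q_2}(s_2)\cdots\bK_{q_m,q_{m-1}}\bPhi_{q_m}(s_m),\\
\br(z)&=\bPhi_{q_1}(s_1)\bK_{q_2,q_1}\bPhi_{q_2}(s_2)\cdots\bK_{q_m,q_{m-1}}\bPhi_{q_m}(s_m)\bB_{q_m}.
\end{align*}
The \textit{generalized transfer functions} of $\Si$ are given by
\[
\bH(z)=\bH_{q_1,\ldots,q_m}(s_1,\ldots,s_m)=\bo(z)\bB_{q_m}=\bC_{q_1}\br(z).
\]

\begin{definition}\label{def:proj}
Given $\bX_q\in\IC^{n_q\times r_q}$ and $\bY_q\in\IC^{r_q\times n_q}$ for $q\in Q$, the {\bf projected system} $\hat\Si$ has the matrices
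\begin{equation}\label{eq:proj}
\begin{gathered}
\hat\bE_q=\bY_q\bE_q\bX_q,\qquad \hat\bA_q=\bY_q\bA_q\bX_q,\qquad \hat\bK_{p,q}=\bY_q\bK_{p,q}\bX_p,\\
\hat\bB_q=\bY_q\bB_q,\qquad \hat\bC_q=\bC_q\bX_q.
\end{gathered}
\end{equation}
Its resolvents and transfer functions are denoted by $\hat\bPhi_q$ and $\hat\bH$. Two LSS are {\bf equivalent} if they are related by (\ref{eq:proj}) with all $\bX_q$ and $\bY_q$ square and invertible.
\end{definition}

\begin{remark}
{\rm In \cite{gpa}, switches from a mode to itself are excluded and $\bK_{q,q}=\bI$. Here $\bK_{q,q}$ is arbitrary and is projected like the other coupling matrices. It plays no role for words whose adjacent modes are distinct.}
\end{remark}

\section{Interpolatory MOR for linear systems}

For one linear system at one frequency $s$, put $\bP=s\bE-\bA$. Projection replaces $\bP^{-1}$ in the transfer function by $\bX(\bY\bP\bX)^{-1}\bY$. The next lemma describes the difference.

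\begin{lemma}\label{lem:one}
Let $\bP$ and $\bY\bP\bX$ be invertible, with inverses $\bPhi$ and $\hat\bPhi$, and put $\bS=\bP\bX\hat\bPhi\bY\bP-\bP$. Then
\begin{equation}\label{eq:S}
\bX\hat\bPhi\bY=\bPhi+\bPhi\bS\bPhi,\qquad \bY\bS=\bfz,\qquad \bS\bX=\bfz.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:one}.}
We have $\bPhi\bS\bPhi=\bX\hat\bPhi\bY-\bPhi$, \ $\bY\bS=\bY\bP-\bY\bP$ \ and \ $\bS\bX=\bP\bX-\bP\bX$. \sq

\medskip
Hence the error of the projected linear system at $s$ is $(\bC\bPhi)\,\bS\,(\bPhi\bB)$. It vanishes if $\bC\bPhi$ lies in the row space of $\bY$, or if $\bPhi\bB$ lies in the column space of $\bX$.

\begin{remark}
{\rm This error formula is written with skew projectors in \cite[Section 3.1]{bgwy}. The matrix $-\bS$ is the classical Wedderburn--Guttman rank reduction of $\bP$ (see \cite{cfg95}).}
\end{remark}

\section{Interpolation of LSS -- the case $D=2$}\label{sec:two}

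The idea is already visible for a word with two letters.

\begin{example}
{\rm Let $z=(1,\mu)(2,\lambda)$. Assume that Lemma \ref{lem:one} applies at both letters, and call the resulting matrices $\bPhi_1,\bS_1$ and $\bPhi_2,\bS_2$. Then
\[
\hat\bH(z)=\bC_1(\bPhi_1+\bPhi_1\bS_1\bPhi_1)\,\bK_{2,1}\,(\bPhi_2+\bPhi_2\bS_2\bPhi_2)\bB_2 .
\]
One of the four terms of this product is $\bH(z)$. Each of the others begins with $\bC_1\bPhi_1\bS_1$ or ends with $\bS_2\bPhi_2\bB_2$. If $\bC_1\bPhi_1$ is a row of $\bY_1$ and $\bPhi_2\bB_2$ is a column of $\bX_2$, these three terms are zero.}
\end{example}

In a longer word, the first correction may be preceded by any prefix, and the last may be followed by any suffix. This is why the tuples have to be nested. In our notation, a nested family of \cite[Definition 4.3]{gpa} starts from $v_q(0)=w_q(0)=\varepsilon$ and consists of the left and right words
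\begin{align*}
v_1(h)&=v_2(h-1)\,(1,\mu_{2h-1}), & w_1(g)&=(1,\lambda_{2g-1})\,w_2(g-1),\\
v_2(h)&=v_1(h-1)\,(2,\mu_{2h}), & w_2(g)&=(2,\lambda_{2g})\,w_1(g-1),
\end{align*}
with $h,g\geqslant1$ running up to prescribed lengths. In any union of such families, a nonempty prefix of a left word is a left word, and a nonempty suffix of a right word is a right word. These are the only properties that we use.

\section{The Loewner framework for LSS -- the general case}

\subsection{Interpolation by projection}

The following sets are those of \cite[Definition 5.1]{gpa}.

\begin{definition}\label{def:data}
Two finite sets $\Theta$ and $\Gamma$ of nonempty words are called {\bf nested} if $\Theta$ contains every nonempty prefix of each of its words, and $\Gamma$ contains every nonempty suffix of each of its words. Let $\Theta_q$ consist of the words in $\Theta$ that end in mode $q$, and $\Gamma_q$ of the words in $\Gamma$ that begin in mode $q$. We say that $\hat\Si$ {\bf matches the data} of $\Si$ if
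\begin{equation}\label{eq:match}
\hat\bH(vw)=\bH(vw)\quad\text{for all } v\in\Theta\cup\{\varepsilon\},\ w\in\Gamma\cup\{\varepsilon\}\text{ with } vw\neq\varepsilon.
\end{equation}
\end{definition}

For the families of Section \ref{sec:two}, with $k$ words on each side in each mode, (\ref{eq:match}) includes all $2(k^2+2k)$ conditions of \cite[Definition 4.6]{gpa}. They correspond to the words in $\Theta$, $\Gamma$, $\Theta_1\Gamma_2$ and $\Theta_2\Gamma_1$.

\begin{lemma}\label{lem:int}
Let $\Theta,\Gamma$ be nested, and let $\hat\Si$ be given by (\ref{eq:proj}). Assume that $s\bE_q-\bA_q$ and $s\hat\bE_q-\hat\bA_q$ are invertible for every letter $(q,s)$ occurring in a word of $\Theta\cup\Gamma$. Assume also that, for every $q$, the row space of $\bY_q$ contains $\bo(v)$ for all $v\in\Theta_q$, and the column space of $\bX_q$ contains $\br(w)$ for all $w\in\Gamma_q$. Then $\hat\Si$ matches the data of $\Si$.
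\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:int}.}
Let $vw=a_1\cdots a_m$ be as in (\ref{eq:match}), with $a_i=(q_i,s_i)$. Let $\bPhi^{(i)}$ and $\bS^{(i)}$ be the matrices of Lemma \ref{lem:one} for $s_i\bE_{q_i}-\bA_{q_i}$, $\bX_{q_i}$ and $\bY_{q_i}$. By (\ref{eq:proj}), the $i$th reduced resolvent in $\hat\bH(vw)$ stands between $\bX_{q_i}$ and $\bY_{q_i}$, so (\ref{eq:S}) gives
\[
\hat\bH(vw)=\bC_{q_1}\big(\bPhi^{(1)}+\bPhi^{(1)}\bS^{(1)}\bPhi^{(1)}\big)\bK_{q_2,q_1}\cdots\bK_{q_m,q_{m-1}}\big(\bPhi^{(m)}+\bPhi^{(m)}\bS^{(m)}\bPhi^{(m)}\big)\bB_{q_m}.
\]
Multiply out. The term with no factor $\bS$ is $\bH(vw)$. In any other term, let $\bS^{(i)}$ be the first such factor and $\bS^{(j)}$ the last, so that $i\leqslant j$. This term
\[
\text{begins with}\quad \bo(a_1\cdots a_i)\,\bS^{(i)}\qquad\text{and ends with}\quad \bS^{(j)}\,\br(a_j\cdots a_m).
\]
If $i\leqslant|v|$, then $a_1\cdots a_i\in\Theta_{q_i}$, and the beginning is zero because $\bY_{q_i}\bS^{(i)}=\bfz$. Otherwise $j>|v|$, so $a_j\cdots a_m\in\Gamma_{q_j}$, and the end is zero because $\bS^{(j)}\bX_{q_j}=\bfz$. \sq

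\subsection{The Loewner matrices}

\begin{definition}\label{def:loew}
The {\bf generalized observability matrix} $\cO_q$ has the rows $\bo(v)$, $v\in\Theta_q$, and the {\bf generalized controllability matrix} $\cR_q$ has the columns $\br(w)$, $w\in\Gamma_q$. As in \cite{gpa}, the {\bf Loewner} and {\bf shifted Loewner matrices} are
\[
\IL_q=-\cO_q\bE_q\cR_q,\qquad \IL_{{\rm s},q}=-\cO_q\bA_q\cR_q,
\]
and we put $\bV_q=\cO_q\bB_q$, \ $\bW_q=\bC_q\cR_q$ \ and \ $\bXi_{p,q}=\cO_q\bK_{p,q}\cR_p$.
\end{definition}

\begin{remark}\label{rem:dd}
{\rm We recall why these matrices can be formed from samples. The entries of $\bV_q$, $\bW_q$ and $\bXi_{p,q}$ are values $\bH(v)$, $\bH(w)$ and $\bH(vw)$. For $v=v'(q,\mu)\in\Theta_q$ and $w=(q,\lambda)w'\in\Gamma_q$ with $\mu\neq\lambda$, the remaining entries are
\[
(\IL_q)_{v,w}=\frac{\bH(vw')-\bH(v'w)}{\mu-\lambda},\qquad
(\IL_{{\rm s},q})_{v,w}=\frac{\mu\bH(vw')-\lambda\bH(v'w)}{\mu-\lambda}.
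\]
They are obtained by solving the two equations $\bo(v)(\lambda\bE_q-\bA_q)\br(w)=\bH(vw')$ and $\bo(v)(\mu\bE_q-\bA_q)\br(w)=\bH(v'w)$.}
\end{remark}

\subsection{Construction of reduced order models}

We can now state the main result of \cite{gpa}.

\begin{theorem}\label{thm:main}
Let $\Theta,\Gamma$ be nested, with ${\rm card}(\Theta_q)={\rm card}(\Gamma_q)=k_q$ for $q\in Q$. Assume that $s\bE_q-\bA_q$ and $\IL_{{\rm s},q}-s\IL_q$ are invertible for every letter $(q,s)$ occurring in a word of $\Theta\cup\Gamma$. Then the LSS $\hat\Si$ with
\[
\hat\bE_q=-\IL_q,\quad \hat\bA_q=-\IL_{{\rm s},q},\quad \hat\bB_q=\bV_q,\quad \hat\bC_q=\bW_q,\quad \hat\bK_{p,q}=\bXi_{p,q}
\]
matches the data of $\Si$. If $k_q=n_q$ for all $q$, then $\hat\Si$ is equivalent to $\Si$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
This system is (\ref{eq:proj}) with $\bY_q=\cO_q$ and $\bX_q=\cR_q$, so Lemma \ref{lem:int} applies. If $k_q=n_q$, let $(q,s)$ be the first letter of a word in $\Gamma_q$. The square matrices $\cO_q$ and $\cR_q$ are factors of the invertible matrix $\IL_{{\rm s},q}-s\IL_q=\cO_q(s\bE_q-\bA_q)\cR_q$, hence they are invertible. \sq

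\begin{remark}
{\rm Theorem \ref{thm:main} contains \cite[Lemmas 4.4 and 5.1]{gpa}. Those statements also require every $\IL_q$ to be invertible, and every interpolation point to avoid the eigenvalues of the Loewner pencils of all modes. The theorem also contains \cite[Lemma 4.1]{gpa}, which describes the same model. There, invertibility of the reduced pencils at the interpolation points is assumed tacitly; Section \ref{ex:second} shows that it cannot be omitted.}
\end{remark}

\begin{remark}\label{rem:red}
{\rm For redundant data, \cite[Procedure 2]{gpa} compresses the Loewner model. Let the columns of $\bU_q$ and $\bZ_q$ be the left and right singular vectors belonging to the $r_q$ nonzero singular values of $\IL_q$. The compressed model is (\ref{eq:proj}) with $\bY_q=\bU_q^*\cO_q$ and $\bX_q=\cR_q\bZ_q$. Both matrices have rank $r_q$, since $\bY_q\bE_q\bX_q=-\bU_q^*\IL_q\bZ_q$ is invertible. Suppose that
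\begin{equation}\label{eq:rank}
{\rm rank}\,\cO_q={\rm rank}\,\cR_q=r_q,\qquad q\in Q.
\end{equation}
Then $\bY_q$ has the row space of $\cO_q$, and $\bX_q$ has the column space of $\cR_q$. By Lemma \ref{lem:int}, the compressed model matches the data whenever its pencils are invertible at the interpolation points. Without (\ref{eq:rank}) this can fail (see Section \ref{ex:third}).}
\end{remark}

\section{Examples}

The following examples can be checked by hand. In each of them $D=2$, the two subsystems are identical, $\bE_q=\bI$, and all words in $\Theta$ and $\Gamma$ have one letter.

\subsection{First example}

Take
\[
\bA_q=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
\bB_q=\begin{bmatrix}0\\1\end{bmatrix},\quad
\bC_q=\begin{bmatrix}1&0\end{bmatrix},\quad
\bK_{1,2}=\bK_{2,1}=\begin{bmatrix}1&0\\0&0\end{bmatrix},
\]
with left point $\mu=2$ and right point $\lambda=1$ in each mode. The matrix $\bS$ is the same at both points, and
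\[
\cO_q=\begin{bmatrix}\frac12&\frac14\end{bmatrix},\qquad
\cR_q=\begin{bmatrix}1\\1\end{bmatrix},\qquad
\bS=\begin{bmatrix}-1&1\\2&-2\end{bmatrix}.
\]
Thus $\cO_q\bS=\bfz$ and $\bS\cR_q=\bfz$. The functions $\bH_q(s)=1/s^2$ and $\hat\bH_q(s)=1/(3s-2)$ agree at $\mu$ and $\lambda$. The functions
\[
\bH_{1,2}(s,t)=\frac1{st^2},\qquad \hat\bH_{1,2}(s,t)=\frac{2}{(3s-2)(3t-2)}
\]
both equal $1/2$ at $(\mu,\lambda)$. They differ at $(\lambda,\mu)$, which is not covered by (\ref{eq:match}).

\subsection{Second example}\label{ex:second}

Let each mode realize $s/(s+1)^2$, with left point $0$ and right point $1$. Then $\cO_q$ and $\cR_q$ have full rank, and $\IL_q=1/4$ is invertible. However, $\hat\bB_q=\bH_q(0)=0$, so $\hat\bH_q$ is the zero function, while $\bH_q(1)=1/4$. The hypothesis that fails is the invertibility of $\IL_{{\rm s},q}-s\IL_q=(1-s)/4$ at $s=1$.

\subsection{Third example}\label{ex:third}

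According to \cite[Remark 5.4]{gpa}, discarding only zero singular values preserves exact interpolation. To see that a further assumption is needed, let each mode realize
\[
\frac1s+\frac5{s^2}-\frac4{s^4}=1+\frac1s-\frac{(s^2-1)(s^2-4)}{s^4},
\]
with left points $-1,-2$ and right points $1,2$. The samples coincide with those of $1+1/s$. By Remark \ref{rem:dd}, the entries of $\IL_q$ are $-1/(\mu\lambda)$ and those of $\IL_{{\rm s},q}$ are all $1$. Hence $\IL_q$ has rank one, and each compressed subsystem has a transfer function $\beta/(s-\alpha)$. Its pole $\alpha=36/25$ is not an interpolation point. If it matched all four samples, the monic quadratic $(s+1)(s-\alpha)-\beta s$ would have four roots, which is impossible. This concerns only the compression step and does not affect Theorem \ref{thm:main}.

\section{Summary and conclusions}

We have reproved the interpolation and equivalence theorem of \cite{gpa} for any number of modes and any nested sets of words, assuming that the original and reduced pencils are invertible at the interpolation points. Projection changes each resolvent by a correction whose middle factor is annihilated by both projection matrices. In a word $vw$, any nonempty set of corrected positions has its first element in $v$ or its last element in $w$. Since the sets are nested, either case makes the corresponding term vanish, and all interpolation conditions follow together.

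\end{document}
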